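\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\bu}{\mathbf u}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cl}{cl}

\title{Decoupling along Chains: Fuzzy Calculus for Infinite Sums\\ and a Characterization of Reflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

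\begin{document}
\maketitle

\begin{abstract}
We develop a decoupling technique for series of functions that does not rely on approximating the series by finite subsums. The decoupled points are controlled by the length of the chain they form. In reflexive spaces, this gives fuzzy multiplier and sum rules in the norm topology for jointly lower semicontinuous terms, under conditions weaker than uniform and firm uniform lower semicontinuity. In particular, the semi-Lipschitzian sum rule extends to series of nonnegative functions with equi-Lipschitz partial sums. The rules characterize reflexivity. If the Lipschitz constants of the partial sums are allowed to tend to infinity, however slowly, the sum rule holds only in finite dimensions. In Hilbert space it can fail even for $C^\infty$ terms.
\end{abstract}

\section{Introduction}\label{S1}

The \emph{fuzzy sum rule} states that a Fr\'echet subgradient of a finite sum is close in norm to a sum of subgradients of the terms, each computed at its own nearby point. Fabian \cite{Fab89} proved it in Asplund spaces when all terms but one are Lipschitz, and this \emph{semi-Lipschitzian} rule characterizes Asplund spaces \cite[Theorem~2.33]{Mor06}. For arbitrary lower semicontinuous terms the rule fails in every infinite-dimensional Banach space \cite{VanZhu98}. The \emph{decoupling approach} \cite{BorIof96,BorZhu96,Las01,FabKruMeh24} supplies qualification conditions between these two extremes.

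Hantoute, Kruger and L\'opez \cite{HKL} carried the approach over to infinite collections. Let $f_t\colon X\to\R_\infty:=\R\cup\{+\infty\}$ $(t\in\N)$ be lower semicontinuous functions on a Banach space. Their \emph{upper sum} and their \emph{uniform infimum} over a set $U$ are
\begin{equation}\label{old}
f:=\limsup_{S\uparrow\N}\sum_{t\in S}f_t,\qquad
\Lambda_U:=\liminf_{S\uparrow\N}\ \liminf_{\substack{\diam\{u_t\}_{t\in S}\to0\\ u_t\in U}}\ \sum_{t\in S}f_t(u_t),
\end{equation}
where $S$ runs over the finite subsets of $\N$, directed by inclusion. A multiplier rule is proved in \cite{HKL} under \emph{uniform lower semicontinuity}, $\inf_Uf\le\Lambda_U$, and a sum rule under a \emph{firm} version of this condition.

In \eqref{old} the series is truncated before it is minimized. Uniform lower semicontinuity therefore forces the infima of the finite subsums to converge to the infimum of $f$. This is the \emph{$\inf$-stability} of \cite[Proposition~2.2]{HKL}. In infinite dimensions it is a severe requirement. If $(e_t)$ is the standard basis of $\ell_2$, it fails on every ball centred at $0$ for
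\[
-\|x\|^2+\sum_t\ang{e_t,x}^2\equiv0 .
\]
The other closely related results are those of Correa, Hantoute and P\'erez-Aros \cite{CHP} on integrals and series, and of P\'erez-Aros \cite{Per19} on increasing families. They give rules in the weak$^*$ topology, and norm estimates at \emph{robust} minima. The sufficient conditions for robustness given there are compactness assumptions and, in \cite{CHP}, integrability of the Lipschitz constants. These results leave open whether the semi-Lipschitzian rule extends to series, even when the terms are nonnegative and all finite subsums share a Lipschitz constant.

We answer this question. To state the results, we give a name to the conclusion of a fuzzy rule.

\begin{definition}\label{D1}
Let $f(\bx)$ be finite. A functional $x^*\in X^*$ is \emph{decomposable at} $\bx$ if, for every $\eps>0$, there are $x_t\in B_\eps(\bx)$ and $x_t^*\in\partial f_t(x_t)$ $(t\in\N)$ such that
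\[
\sum_t|f_t(x_t)-f_t(\bx)|<\eps,\qquad \sum_t\|x_t^*\|<\infty,\qquad \Big\|x^*-\sum_tx_t^*\Big\|<\eps .
\]
\end{definition}

Truncating these series gives conclusions of the form obtained in \cite[Theorems~3.1 and 3.2]{HKL}.

In Section~\ref{S2}, we introduce new qualification conditions. They retain the whole series $\sum_tf_t(u_t)$ and test it only on sequences of small length $\sum_t\|u_{t+1}-u_t\|$. For jointly lower semicontinuous terms, in particular for nonnegative ones, they follow from the conditions of \cite{HKL}. They also hold when the partial sums are equi-Lipschitz.

Section~\ref{S3} contains the core of the argument, and Section~\ref{S4} derives the multiplier, sum and intersection rules in reflexive spaces. A new mechanism is needed, because the functional to be decomposed may be far from all subgradients of all large finite subsums (Example~\ref{E1}). We split off finitely many terms at a time and gradually reduce the remainder. The errors made in doing so are steered so that they cancel, by the strategy from Blackwell's approachability theorem \cite{Bla56}.

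Section~\ref{S5} determines the exact range of these rules. Given numbers $w_t\ge1$, consider all series of nonnegative functions on $X$ whose $t$-th partial sum is $w_t$-Lipschitz. We prove that the subgradients of all such series are decomposable if and only if
\[
\dim X<\infty,\qquad\text{or}\qquad X\text{ is reflexive and }\liminf_{t\to\infty}w_t<\infty .
\]
Section~\ref{S6} contains concluding remarks.

\paragraph{Notation and preliminaries.}
All spaces are real. We write $B_r(x)$ and $\overline B_r(x)$ for open and closed balls, and $i_U$ for the indicator function of $U$. The Fr\'echet subdifferential $\partial\varphi(x)$ at a point where $\varphi$ is finite consists of all $x^*$ with $\varphi(x+v)\ge\varphi(x)+\ang{x^*,v}-o(\|v\|)$. Reflexive spaces are Asplund. We use the following standard facts; see \cite[Theorems~2.26, 2.33, 2.28 and 3.49]{Mor06}.

\begin{lemma}\label{tools}
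Let $Z$ be an Asplund space, $\varphi\colon Z\to\R_\infty$ be lower semicontinuous, $\varphi(z)<\infty$, and $\alpha,r>0$.
\begin{enumerate}
\item\label{Ek} If $\varphi$ is bounded below, there is a $\hat z$ which minimizes $\varphi+\alpha\|\cdot-\hat z\|$ and satisfies $\varphi(\hat z)+\alpha\|\hat z-z\|\le\varphi(z)$.
\item\label{Fz} If $\gamma,\psi$ are Lipschitz and $z$ is a local minimum of $\varphi+\gamma+\psi$, there are $z_1,z_2,z_3\in B_r(z)$ such that $\varphi(z_1)<\varphi(z)+r$ and $\partial\varphi(z_1)+\partial\gamma(z_2)+\partial\psi(z_3)$ contains an element of norm less than $\alpha$.
\item\label{VP} If $\varphi(z)<\inf\varphi+\alpha r$, there are $y\in B_r(z)$ and $y^*\in\partial\varphi(y)$ with $\varphi(y)<\inf\varphi+\alpha r$ and $\|y^*\|<\alpha$.
\item\label{MV} If $\varphi$ is Lipschitz and $z'\ne z$, there are $y$ with $d(y,[z,z'])<r$ and $y^*\in\partial\varphi(y)$ with $\ang{y^*,z'-z}>\varphi(z')-\varphi(z)-\alpha$.
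\end{enumerate}
\end{lemma}

The next lemma provides the potential function used for steering errors.

\begin{lemma}\label{smooth}
Let $X$ be reflexive, $C\subset X^*$ be closed and convex, $0\in C$, and $\eta>0$. There exist a convex $C^1$ function $\Phi\ge d(\cdot,C)^2$ on $X^*$ vanishing on $C$, and a function $\Delta\colon X^*\to(0,\eta]$ bounded away from zero along every convergent sequence, such that
\begin{equation}\label{pot}
\Phi(E+\delta\zeta^*)\le\Phi(E)+\delta\big(\ang{\zeta^*,\Phi'(E)}+\eta\big)
\end{equation}
whenever $E\in X^*$, $\|\zeta^*\|\le4$ and $0\le\delta\le\Delta(E)$. Here $\Phi'(E)\in X^{**}=X$.
\end{lemma}

\begin{proof}
By \cite{Tro71}, $X^*$ has an equivalent Fr\'echet smooth norm $|\cdot|\ge\|\cdot\|$. Put $\Phi(E):=\min_{z^*\in C}|E-z^*|^2$. This continuous convex function is touched from above at each point by a Fr\'echet differentiable function. Hence it is Fr\'echet differentiable everywhere and, being convex, is $C^1$. Let $\Delta(E)$ be the largest number in $[0,\eta]$ for which \eqref{pot} holds as stated. If the oscillation of $\Phi'$ on $B_{5r}(E_0)$ is at most $\eta/4$, then $\Delta\ge\min\{r,\eta\}$ on $B_r(E_0)$.
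\end{proof}

\section{Chain lower semicontinuity}\label{S2}

Throughout the paper the functions $f_t$ are lower semicontinuous and $f(\bx)$ is finite. The latter means that $\sum_t|f_t(\bx)|<\infty$. The sequence $\{f_t\}$ is \emph{jointly lower semicontinuous} at $\bx$ if
\begin{equation}\label{joint}
\sum_t\Big(f_t(\bx)-\inf_Uf_t\Big)<\infty
\end{equation}
for some closed ball $U$ centred at $\bx$. We call such a ball \emph{admissible}. By dominated convergence, the sum in \eqref{joint} tends to zero with the radius of $U$, so this is the notion from \cite[Remark~3.1(iv)]{HKL}. It holds automatically if all but finitely many terms are nonnegative. If $U$ is admissible, then $\sum_tf_t(u_t)$ converges unconditionally in $\R_\infty$ for all $u_t\in U$.

A \emph{weight} is a sequence $w=(w_t)$ of numbers $w_t\ge1$; the basic case is $w_t\equiv1$. The \emph{length} of a sequence, or \emph{chain}, $\bu=(u_t)_{t\in\N}$ is
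\[
\len_w(\bu):=\sum_tw_t\|u_{t+1}-u_t\|.
\]

\begin{definition}\label{D2}
Let $\{f_t\}$ be jointly lower semicontinuous at $\bx$.
\begin{enumerate}
\item The point $\bx$ is a \emph{$w$-chain minimum} of $\{f_t\}$ if, for some admissible $U$,
\[
f(\bx)\le\lim_{\delta\downarrow0}\ \inf\Big\{\sum_tf_t(u_t)\ \Big|\ u_t\in U,\ \len_w(\bu)<\delta\Big\}.
\]
\item The sequence $\{f_t\}$ is \emph{firmly $w$-chain lower semicontinuous} near $\bx$ if some admissible $U$ has the following property. For every $\eta>0$ there is a $\delta>0$ such that each chain in $U$ with $\len_w(\bu)<\delta$ admits an $x\in X$ with
\[
\|x-u_1\|\le\eta\qquad\text{and}\qquad f(x)\le\sum_tf_t(u_t)+\eta .
\]
\end{enumerate}
\end{definition}

Both properties persist when $U$ is replaced by a smaller ball. Constant chains show that a chain minimum is a local minimum of $f$.

\begin{proposition}\label{P1}
Let $\{f_t\}$ be jointly lower semicontinuous at $\bx$, and $w$ be a weight.
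\begin{enumerate}
\item\label{P1a} If $\bx$ minimizes $f$ on a ball $B_\delta(\bx)$ on which $\{f_t\}$ is uniformly lower semicontinuous, then $\bx$ is a $w$-chain minimum. Firm uniform lower semicontinuity on $B_\delta(\bx)$ implies firm $w$-chain lower semicontinuity near $\bx$.
\item\label{P1b} Let $\{f_t\}$ be firmly $w$-chain lower semicontinuous near $\bx$, $f_0$ be Lipschitz, and $\bx$ be a local minimum of $f_0+f$. Then $\bx$ is a chain minimum of $(f_0,f_1,\dots)$ for the weight $(1,w_1,w_2,\dots)$.
\item\label{P1c} If $X$ is reflexive, all $f_t$ are weakly sequentially lower semicontinuous, and $\bx$ is a local minimum of $f$, then $\bx$ is a $w$-chain minimum.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take an admissible $U\subset B_\delta(\bx)$ and $\eta>0$. For all sufficiently large finite $S\ni1$, every chain in $U$ satisfies
\[
\sum_{t\in S}f_t(u_t)\le\sum_tf_t(u_t)+\eta\qquad\text{and}\qquad\diam\{u_t\}_{t\in S}\le\len_w(\bu).
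\]
For $S$ large and the diameter small, uniform lower semicontinuity gives $f(\bx)\le\sum_{t\in S}f_t(u_t)+\eta$. The firm version \cite[Definition~2.1(ii)]{HKL} gives an $x$ with $\max_{t\in S}\|x-u_t\|\le\eta$ and $f(x)\le\sum_{t\in S}f_t(u_t)+\eta$. Both assertions follow.

(ii) For a short chain $(u_0,u_1,\dots)$ in a small ball, the point $x$ from Definition~\ref{D2}(ii) is close to $u_0$. As the length tends to zero,
\[
\sum_{t\ge0}f_t(u_t)\ge(f_0+f)(x)-o(1)\ge(f_0+f)(\bx)-o(1).
\]

(iii) Let $\bx$ minimize $f$ on an admissible $U$, and let $\bu^k$ be chains in $U$ with lengths tending to zero. Along a subsequence, $u_1^k$ converges weakly to some $x\in U$, and then so does $u_t^k$ for each $t$. By Fatou's lemma, $\liminf_k\sum_tf_t(u_t^k)\ge f(x)\ge f(\bx)$ along this subsequence.
\end{proof}

The reason for using length is the following summation by parts.

\begin{proposition}\label{P2}
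Let $U$ be admissible. Suppose that $G_n:=f_2+\dots+f_n$ is $L_n$-Lipschitz on $U$ for each $n\ge2$, and $L:=\liminf L_n<\infty$. Then $\{f_t\}$ is firmly $w$-chain lower semicontinuous near $\bx$ for $w_1:=1$, $w_n:=\max\{1,L_n\}$.
\end{proposition}

\begin{proof}
For a chain of finite length in $U$,
\begin{equation}\label{abel}
\sum_{t=2}^nf_t(u_t)=G_n(u_n)+\sum_{t=2}^{n-1}\big(G_t(u_t)-G_t(u_{t+1})\big)\ge G_n(u_n)-\len_w(\bu).
\end{equation}
Moreover, $G_n(u_n)\ge G_n(u_1)-L_n\len_w(\bu)$. Letting $n\to\infty$ along a subsequence with $L_n\to L$ and adding $f_1(u_1)$, we get $f(u_1)\le\sum_tf_t(u_t)+(L+1)\len_w(\bu)$. So we can take $x:=u_1$.
\end{proof}

\begin{example}\label{E1}
In $\ell_2$, let $f_t(x):=\ang{e_t,x}^2/\|x\|$ and $f_t(0):=0$. Then $f=\|\cdot\|$ and $x^*:=e_1/2\in\partial f(0)$. A finite subsum has the form $F_S(x)=\|Px\|^2/\|x\|$, where $P$ is a coordinate projection. Its gradient is constant on open rays and equals $2Px-a^2x$ at a unit vector $x$, where $a:=\|Px\|$. Thus all $F_S$ are $3$-Lipschitz, and Proposition~\ref{P2} applies. Firm uniform lower semicontinuity fails on every ball centred at $0$, since $F_S$ vanishes on $\R e_k$ for $k\notin S$.

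If $1\in S$, the distance from the above gradient to $x^*$ is at least
\[
\max\big\{|(2-a^2)a-1/2|,\ a^2\sqrt{1-a^2}\big\},
\]
which has a positive minimum over $a\in[0,1]$. Also $\partial F_S(0)=\{0\}$. Hence $x^*$ stays at a fixed distance from all subgradients of all finite subsums containing $f_1$. Nevertheless, $x^*$ is decomposable at $0$ by Corollary~\ref{C1} below.
\end{example}

\section{Chain envelopes}\label{S3}

In this section $X$ is reflexive, $f_t\ge0$ and $\sum_tf_t(0)<\infty$. We put $w_0:=1$ and assume that $M:=\{m\ge0\mid w_m=1\}$ is infinite. For $m\in M$ and $\kappa>0$, define
\begin{equation}\label{env}
h_m^\kappa(x):=\inf\Big\{\sum_{t>m}\big(f_t(u_t)+\kappa w_{t-1}\|u_t-u_{t-1}\|\big)\ \Big|\ u_m=x\Big\}.
\end{equation}
We call the sum in \eqref{env} the \emph{cost} of $(u_t)_{t\ge m}$. Costs of this form are familiar from metrical task systems \cite{BLS92}. The function $h_m^\kappa$ is finite and $\kappa$-Lipschitz, and $0\le h_m^\kappa\le\sum_{t>m}f_t$. For $m<n$ in $M$ and $0<\kappa'\le\kappa$, we have
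\begin{gather}
h_n^\kappa\le h_m^\kappa,\qquad h_m^{\kappa'}\le h_m^\kappa\le\frac\kappa{\kappa'}\,h_m^{\kappa'},\label{scale}\\
h_m^\kappa(u_m)\le\sum_{t=m+1}^n\big(f_t(u_t)+\kappa w_{t-1}\|u_t-u_{t-1}\|\big)+h_n^\kappa(u_n).\label{DP}
\end{gather}
These follow from $f_t\ge0$, the triangle inequality, and concatenation of chains. Set
\[
D:=\{x\in X\mid h_m^1(x)\to0\text{ as }M\ni m\to\infty\}.
\]
By \eqref{scale}, the superscript $1$ can be replaced by any $\kappa>0$. A chain of finite cost converges, and its limit $z$ belongs to $D$. Indeed, $h_n^\kappa(z)\le h_n^\kappa(u_n)+\kappa\|z-u_n\|$, and $h_n^\kappa(u_n)$ is bounded by a tail of the cost.

Our aim is to approximate subgradients of $h_0^\kappa$ by finite sums of subgradients of the terms. The first lemma splits off a block of terms and leaves a remainder $\kappa\zeta^*$. Its part $\kappa'\zeta^*$ is a subgradient of a later envelope with a smaller Lipschitz constant. The other part, $(\kappa-\kappa')\zeta^*$, is an error, and the lemma bounds it from above in one prescribed direction $p$.

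\begin{lemma}\label{step}
Let $m\in M$, $0<\kappa'<\kappa$, $y^*\in\partial h_m^\kappa(y)$, $H:=h_m^\kappa(y)$ and $p\in X$. Suppose that, for some $\sigma>0$,
\begin{equation}\label{tang}
z+sp\in D\quad\text{whenever}\quad z\in D,\ \ \|z-y\|<H/\kappa+\sigma,\ \ 0\le s\le\sigma .
\end{equation}
Then, for every $\eta>0$ and all sufficiently large $n\in M$, there are $x_t\in X$, $x_t^*\in\partial f_t(x_t)$ $(m<t\le n)$, $y'\in X$ and $\zeta^*\in X^*$ such that $\|\zeta^*\|\le1$, $\kappa'\zeta^*\in\partial h_n^{\kappa'}(y')$, and
\begin{gather}
\Big\|y^*-\sum_{t=m+1}^nx_t^*-\kappa\zeta^*\Big\|<\eta,\qquad\ang{\zeta^*,p}<\eta,\label{s1}\\
\sum_{t=m+1}^nf_t(x_t)<H+\eta,\qquad h_n^{\kappa'}(y')<\eta,\qquad x_{m+1},\dots,x_n,y'\in B_{H/\kappa+\eta}(y).\label{s2}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\alpha\in(0,\kappa)$ with $3\alpha<\eta\min\{1,\kappa\}$. Choose $r>0$ such that $3r(1+\kappa)(1+\|p\|)<\eta$ and
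\begin{equation}\label{sub}
h_m^\kappa(x)\ge H+\ang{y^*,x-y}-\alpha\|x-y\|\quad\text{for all }x\in\overline B_r(y).
\end{equation}
Choose $s_0\in(0,\sigma)$ with $(\alpha+\kappa\|p\|)s_0<\alpha r$; in particular, $s_0<r$. Take a chain $(\bar u_t)_{t\ge m}$ with $\bar u_m=y$ and cost $J\in[H,H+\alpha s_0)$. Its points and its limit $z\in D$ lie in $B_{H/\kappa+s_0}(y)$. By \eqref{tang}, $z+s_0p\in D$, and therefore $h_n^{\kappa'}(\bar u_n+s_0p)\to0$. Let $n\in M$, $n>m$, be so large that the function $g:=(\kappa/\kappa')h_n^{\kappa'}$ satisfies
\begin{equation}\label{start}
J+g(\bar u_n+s_0p)<H+\alpha s_0 .
\end{equation}
The function $g$ is $\kappa$-Lipschitz, and $g\ge h_n^\kappa$ by \eqref{scale}.

Equip $Z:=X^{n-m+1}\times\R$ with the maximum norm. For $(u,s)=(u_m,\dots,u_n,s)$ with $\|u_m-y\|\le r$ and $0\le s\le s_0$, put
\begin{align*}
\Psi(u,s):={}&\sum_{t=m+1}^n\big(f_t(u_t)+\kappa w_{t-1}\|u_t-u_{t-1}\|\big)+g(u_n+sp)\\
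&-\ang{y^*,u_m-y}+\alpha\|u_m-y\|-\alpha s,
\end{align*}
and put $\Psi:=+\infty$ elsewhere. By \eqref{DP} and \eqref{sub}, $\Psi(u,0)\ge H$ for all $u$. Consequently,
\[
\Psi\ge H-(\alpha+\kappa\|p\|)s_0>H-\alpha r .
\]
On the other hand, $\Psi(\bar u,s_0)<H$ by \eqref{start}, where $\bar u:=(\bar u_m,\dots,\bar u_n)$. Lemma~\ref{tools}\ref{Ek} gives a point $(\hat u,\hat s)$ which minimizes $\Psi+\alpha\|\cdot-(\hat u,\hat s)\|$ and satisfies
\[
\Psi(\hat u,\hat s)+\alpha\|(\hat u,\hat s)-(\bar u,s_0)\|<H.
\]
It follows that $\hat s>0$ and $\|(\hat u,\hat s)-(\bar u,s_0)\|<r$. So the only constraint that can be active is $s\le s_0$, and $(\hat u,\hat s)$ is a local minimum on $Z$ of $\varphi+\gamma+\psi$, where
\begin{align*}
\varphi(u,s)&:=\sum_{t=m+1}^nf_t(u_t)+i_{(-\infty,s_0]}(s),\qquad\gamma(u,s):=g(u_n+sp),\\
\psi(u,s)&:=\kappa\sum_{t=m+1}^nw_{t-1}\|u_t-u_{t-1}\|-\ang{y^*,u_m-y}\\
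&\qquad+\alpha\big(\|u_m-y\|-s+\|(u,s)-(\hat u,\hat s)\|\big).
\end{align*}
By Lemma~\ref{tools}\ref{Fz}, these three functions have subgradients, at points within $r$ of $(\hat u,\hat s)$, whose sum has norm less than $\alpha$. They have the following form.
\begin{itemize}
\item The subgradient of $\varphi$ is $(0,x_{m+1}^*,\dots,x_n^*,\nu)$, where $x_t^*\in\partial f_t(x_t)$ and $\nu\ge0$. Moreover, $\sum f_t(x_t)<\sum f_t(\hat u_t)+r$.
\item The subgradient of $\gamma$ is $(0,\dots,0,\kappa\zeta^*,\kappa\ang{\zeta^*,p})$, where $\kappa\zeta^*\in\partial g(y')$ and $\|y'-\bar u_n-s_0p\|\le2r(1+\|p\|)$. Thus $\kappa'\zeta^*\in\partial h_n^{\kappa'}(y')$ and $\|\zeta^*\|\le1$.
\item The subgradient $\xi$ of $\psi$ satisfies $|\ang{\xi,(0,\dots,0,1)}|\le2\alpha$ and $|\ang{\xi,(v,\dots,v,0)}+\ang{y^*,v}|\le2\alpha\|v\|$ for all $v\in X$.
\end{itemize}
Evaluating their sum on $(v,\dots,v,0)$ and on $(0,\dots,0,1)$, we obtain
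\[
\Big\|\sum x_t^*+\kappa\zeta^*-y^*\Big\|\le3\alpha,\qquad\kappa\ang{\zeta^*,p}\le3\alpha-\nu\le3\alpha .
\]
This proves \eqref{s1}.

Since $\Psi(\hat u,\hat s)<H$ and $\|y^*\|\le\kappa$, we have $\sum f_t(x_t)<H+(2\kappa+1)r$. By \eqref{start}, $g(\bar u_n+s_0p)<\alpha s_0$, whence $h_n^{\kappa'}(y')\le g(y')<3\kappa r(1+\|p\|)$. Finally, the points $x_t$ and $y'$ lie within $H/\kappa+3r(1+\|p\|)$ of $y$. The choice of $r$ gives \eqref{s2}.
\end{proof}

If $f$ is finite everywhere, then $D=X$ and \eqref{tang} is automatic. In general, we show that errors in the directions where \eqref{tang} fails can be absorbed by remote terms of the series.

Fix $\rho,\eps>0$ and write $B:=B_\rho(0)$. Let $\mathcal R_m\subset X^*\times\R$ consist of all pairs $(\sum_{t\in S}x_t^*,c)$ such that
\[
S\subset\{m+1,m+2,\dots\}\text{ is finite},\quad x_t\in B,\quad x_t^*\in\partial f_t(x_t),\quad\sum_{t\in S}f_t(x_t)\le c .
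\]
The empty set $S$ is allowed. The closed set $\mathcal K:=\bigcap_m\cl\mathcal R_m$ contains $\{0\}\times[0,\infty)$. It is stable under addition, because two of its elements can be approximated using disjoint sets of indices. Hence
\[
C:=\{z^*\in X^*\mid\lambda(z^*,\eps)\in\mathcal K\text{ for all }\lambda>0\}
\]
is closed and convex, and contains $0$.

\begin{lemma}\label{cone}
If $z\in B\cap D$ and $z+q\in B\setminus D$, then $\ang{z^*,q}\ge\eps/4$ for some $z^*\in C$.
\end{lemma}

\begin{proof}
Let $h_{m,n}^\kappa$ be the envelope \eqref{env} of the \emph{truncated} sequence, in which the terms $f_t$ with $t>n$ are replaced by zero. Everything proved above applies to this sequence, and $h_{m,n}^\kappa\le h_m^\kappa$.

\emph{Step 1: there is a $c>0$ such that $\sup_nh_{m,n}^1(z+q)>c$ for all $m\in M$.}
Write $x:=z+q$. The supremum is nonincreasing in $m$. If the claim fails, there are $m_1<m_2<\dots$ in $M$ with $h_{m_j,m_{j+1}}^1(x)<2^{-j}$. For each $j$, choose points $u_t$ $(m_j<t\le m_{j+1})$ whose cost, when started from $x$, is less than $2^{-j}$. Then $\|u_{m_{j+1}}-x\|<2^{-j}$. Since $w_{m_{j+1}}=1$, joining this block to the next adds at most $2^{-j}$ to the cost. Thus $h_{m_j}^1(x)\le\sum_{i\ge j}2^{1-i}\to0$, contradicting $x\notin D$.

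Decreasing $c$, we may assume that the $3c$-neighbourhood of $[z,z+q]$ lies in $B$.

\emph{Step 2: for each $\kappa\in(0,1]$ and all large $m\in M$, there is a $v_{\kappa,m}^*\in X^*$ with}
\begin{equation}\label{move}
\|v_{\kappa,m}^*\|\le2,\qquad\ang{v_{\kappa,m}^*,q}\ge c/2,\qquad\kappa(v_{\kappa,m}^*,2c)\in\mathcal R_m .
\end{equation}
Let $m$ be so large that $h_m^\kappa(z)<\kappa c/4$. By Step~1 and \eqref{scale}, there is an $n$ such that $h:=h_{m,n}^\kappa$ satisfies $h(z+q)>\kappa c$. Let $s\in(0,1)$ be the least number with $h(z+sq)=\kappa c$. Lemma~\ref{tools}\ref{MV} gives a point $y$ within $c/2$ of $[z,z+sq]$ and $y^*\in\partial h(y)$ with $\ang{y^*,sq}>\kappa c/2$. Thus
\[
\ang{y^*,q}>\kappa c/2,\qquad\|y^*\|\le\kappa,\qquad h(y)\le3\kappa c/2 .
\]
Apply Lemma~\ref{step} to the truncated sequence with $p=0$, $\kappa'=\kappa/2$ and a final index larger than $n$. The final envelope vanishes identically, so $\zeta^*=0$; also $x_t^*=0$ for $t>n$. Hence $y^*$ is approximated arbitrarily well by sums $\sum_{m<t\le n}x_t^*$ with $x_t\in B_{2c}(y)\subset B$ and $\sum_{m<t\le n}f_t(x_t)<2\kappa c$. Dividing such a sum by $\kappa$ gives \eqref{move}.

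\emph{Step 3: averaging.}
Let $v_\kappa^*$ be a weak cluster point of $v_{\kappa,m}^*$ as $m\to\infty$, and $v^*$ a weak cluster point of $v_\kappa^*$ as $\kappa\downarrow0$. Then $\|v^*\|\le2$ and $\ang{v^*,q}\ge c/2$. We claim that $\lambda(v^*,2c)\in\mathcal K$ for every $\lambda>0$. The lemma then follows with $z^*:=\eps v^*/(2c)$.

Fix $\lambda>0$, an index $m_0$ and $\eta>0$. Take $\Phi$ and $\Delta$ from Lemma~\ref{smooth} for the set $\{0\}$, and put $E_0:=0$. Given $E_j$, let $p:=\Phi'(E_j)$. By the definition of $v^*$, there is a $\kappa\le\min\{1,\Delta(E_j)/2\}$ such that $\ang{v_{\kappa,m}^*-v^*,p}<\eta$ for infinitely many $m$. Choose $k\in\N$ with $\delta_j:=k\kappa\in[\Delta(E_j)/2,\Delta(E_j)]$. Select $k$ such values of $m$ one after another, each larger than $m_0$ and than all indices used in the pairs \eqref{move} selected so far. The sum of the corresponding $k$ pairs has the form $\delta_j(v^*+\zeta_j^*,2c)$, where $\|\zeta_j^*\|\le4$ and $\ang{\zeta_j^*,p}<\eta$. Put $E_{j+1}:=E_j+\delta_j\zeta_j^*$.

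Let $\lambda_j:=\sum_{i<j}\delta_i$. The index sets used are disjoint, so together with \eqref{pot} we get
\[
(\lambda_jv^*+E_j,\,2c\lambda_j)\in\mathcal R_{m_0},\qquad\|E_j\|^2\le\Phi(E_j)\le2\eta\lambda_j .
\]
If $\sum\delta_j$ were finite, $(E_j)$ would converge and $\delta_j$ would be bounded away from zero, which is absurd. Since $\delta_j\le\eta$, some $\lambda_j$ lies in $[\lambda,\lambda+\eta]$. Letting $\eta\downarrow0$ gives $\lambda(v^*,2c)\in\cl\mathcal R_{m_0}$, as claimed.
\end{proof}

\begin{proposition}\label{key}
Let $y^*\in\partial h_0^\kappa(y)$, $\|y\|+h_0^\kappa(y)/\kappa<\rho$ and $N\in\N$. Then there are a finite set $S\supset\{1,\dots,N\}$, points $x_t\in B$ and $x_t^*\in\partial f_t(x_t)$ $(t\in S)$ such that
\[
\Big\|y^*-\sum_{t\in S}x_t^*\Big\|<3\eps,\qquad\sum_{t\in S}f_t(x_t)<h_0^\kappa(y)+3\eps .
\]
\end{proposition}

\begin{proof}
Fix $\eta\in(0,\eps^2/(2\kappa))$, and take $\Phi$ and $\Delta$ from Lemma~\ref{smooth} for the set $C$. We construct indices $m_j\in M$, numbers $\kappa_j>0$, subgradients $y_j^*\in\partial h_{m_j}^{\kappa_j}(y_j)$, errors $E_j\in X^*$, and $x_t\in B$, $x_t^*\in\partial f_t(x_t)$ for $t\le m_j$. With $H_j:=h_{m_j}^{\kappa_j}(y_j)$, they will satisfy
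\begin{gather}
\|y_j\|+\frac{H_j}{\kappa_j}<\rho,\qquad\sum_{t\le m_j}f_t(x_t)+H_j<H_0+\eps,\label{I1}\\
\Big\|y^*-\sum_{t\le m_j}x_t^*-E_j-y_j^*\Big\|<\eps,\qquad\Phi(E_j)\le2\eta(\kappa-\kappa_j).\label{I2}
\end{gather}
Start with $(m_0,\kappa_0,y_0,y_0^*,E_0):=(0,\kappa,y,y^*,0)$.

Suppose that stage $j$ is complete. Put
\[
p:=\Phi'(E_j),\qquad\delta_j:=\min\{\Delta(E_j),\kappa_j/2\},\qquad\kappa_{j+1}:=\kappa_j-\delta_j .
\]
Since $\Phi$ is convex, nonnegative and zero on $C$, we have $\ang{z^*,p}\le\ang{E_j,p}$ for all $z^*\in C$. Choose $\sigma>0$ with
\[
\sigma|\ang{E_j,p}|<\eps/4,\qquad\|y_j\|+H_j/\kappa_j+\sigma(1+\|p\|)<\rho .
\]
Lemma~\ref{cone} with $q=sp$ shows that \eqref{tang} holds for $y_j$, $H_j$ and $\kappa_j$. We can therefore apply Lemma~\ref{step} to $y_j^*$, with $\kappa'=\kappa_{j+1}$, a tolerance $\eta_j\in(0,\eta]$, and $n\ge N$. It provides $x_t$ and $x_t^*$ for $m_j<t\le n$, as well as $y'$ and $\zeta^*$. Set
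\[
m_{j+1}:=n,\qquad y_{j+1}:=y',\qquad y_{j+1}^*:=\kappa_{j+1}\zeta^*,\qquad E_{j+1}:=E_j+\delta_j\zeta^* .
\]
Then $E_{j+1}+y_{j+1}^*=E_j+\kappa_j\zeta^*$. By \eqref{s1} and \eqref{s2}, if $\eta_j$ is small enough, the new points $x_t$ lie in $B$ and the three strict inequalities in \eqref{I1} and \eqref{I2} persist. The bound on $\Phi(E_{j+1})$ follows from \eqref{pot}, because $\ang{\zeta^*,p}<\eta$.

Since $\sum\delta_j\le\kappa$, the sequence $(E_j)$ converges, so $\Delta(E_j)$ is bounded away from zero. As $\delta_j\to0$, we must have $\kappa_j\to0$. Fix $j\ge1$ with $\kappa_j<\eps$. Then $\|y_j^*\|<\eps$ and $d(E_j,C)^2\le2\eta\kappa<\eps^2$. By the definition of $C$, there are a finite set $S'$ of indices larger than $m_j$, points $x_t\in B$ and $x_t^*\in\partial f_t(x_t)$ $(t\in S')$ with
\[
\Big\|E_j-\sum_{t\in S'}x_t^*\Big\|<\eps,\qquad\sum_{t\in S'}f_t(x_t)<2\eps .
\]
In view of \eqref{I1} and \eqref{I2}, the set $S:=\{1,\dots,m_j\}\cup S'$ has the required properties.
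\end{proof}

\section{Optimality conditions and subdifferential calculus}\label{S4}

We return to the setting of Section~\ref{S2} and begin with the multiplier rule.

\begin{theorem}\label{T1}
Let $X$ be reflexive, $\{f_t\}$ be jointly lower semicontinuous at $\bx$, and $\liminf w_t<\infty$. If $\bx$ is a $w$-chain minimum of $\{f_t\}$, then $0$ is decomposable at $\bx$.
\end{theorem}

\begin{proof}
We may assume that $\bx=0$. Replacing $w_t$ by $1$ along a bounded subsequence changes lengths by at most a constant factor. So we may also assume that $w_t=1$ infinitely often.

Let $\eps\in(0,1)$. Choose $\rho\in(0,\eps)$ such that $U:=\overline B_\rho(0)$ is as in Definition~\ref{D2}(i) and the sum in \eqref{joint} is less than $\eps$. Replace $f_t$ by $f_t-\inf_Uf_t+i_U$. This does not affect subgradients or differences of values in $B=B_\rho(0)$. We are now in the setting of Section~\ref{S3}, with $\inf f_t=0$ and $a:=\sum_tf_t(0)<\eps$.

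There is a $\delta>0$ such that $\sum_tf_t(u_t)>a-\eps\rho/4$ whenever $\len_w(\bu)<\delta$. Take $\kappa>\max\{\eps/\delta,4\eps/\rho\}$. Chains of length at least $\delta$ have cost greater than $a$. Hence
\[
\inf h_0^\kappa\ge a-\eps\rho/4\ge h_0^\kappa(0)-\eps\rho/4 .
\]
Lemma~\ref{tools}\ref{VP} gives $y\in B_{\rho/2}(0)$ and $y^*\in\partial h_0^\kappa(y)$ with $\|y^*\|<\eps$ and $h_0^\kappa(y)<2\eps$. In particular, $\|y\|+h_0^\kappa(y)/\kappa<\rho$.

Put $b_t:=f_t(0)+2^{-t}$ and choose $N$ with $\sum_{t>N}b_t<\eps\rho$. Proposition~\ref{key} yields a finite $S\supset\{1,\dots,N\}$ and $x_t\in B$, $x_t^*\in\partial f_t(x_t)$ $(t\in S)$ with
\[
\Big\|\sum_{t\in S}x_t^*\Big\|<4\eps,\qquad\sum_{t\in S}f_t(x_t)<5\eps .
\]
For $t\notin S$, Lemma~\ref{tools}\ref{VP} gives $x_t\in B$ and $x_t^*\in\partial f_t(x_t)$ with $f_t(x_t)<b_t$ and $\|x_t^*\|<b_t/\rho$. Altogether, $\sum_t\|x_t^*\|<\infty$, $\|\sum_tx_t^*\|<5\eps$ and $\sum_t|f_t(x_t)-f_t(0)|<7\eps$. Since $\eps$ is arbitrary, the proof is complete.
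\end{proof}

\begin{theorem}\label{T2}
Let $X$ be reflexive and $\{f_t\}$ be jointly lower semicontinuous at $\bx$. Suppose that one of the following conditions holds:
\begin{enumerate}
\item $\{f_t\}$ is firmly $w$-chain lower semicontinuous near $\bx$, where $\liminf w_t<\infty$;
\item all $f_t$ are weakly sequentially lower semicontinuous.
\end{enumerate}
Then every $x^*\in\partial f(\bx)$ is decomposable at $\bx$.
\end{theorem}

\begin{proof}
For $\eta>0$, put $f_0:=-x^*+\eta\|\cdot-\bx\|$. Then $\bx$ is a local minimum of $f_0+f$. By Proposition~\ref{P1}\ref{P1b} or \ref{P1c}, Theorem~\ref{T1} applies to $(f_0,f_1,\dots)$. All subgradients of $f_0$ lie within $\eta$ of $-x^*$, and $\eta$ is arbitrary.
\end{proof}

Together with Proposition~\ref{P2}, this gives the semi-Lipschitzian rule for series.

\begin{corollary}\label{C1}
Let $X$ be reflexive and $\{f_t\}$ be jointly lower semicontinuous at $\bx$; for instance, let $f_t\ge0$ for $t\ge2$. Suppose that the sums $f_2+\dots+f_n$ are $L_n$-Lipschitz on a common neighbourhood of $\bx$, and $\liminf L_n<\infty$. Then every $x^*\in\partial f(\bx)$ is decomposable at $\bx$.
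\end{corollary}

For indicator functions, Theorem~\ref{T2}(i) becomes an intersection rule for the Fr\'echet normal cones $N_\Omega:=\partial i_\Omega$.

\begin{corollary}\label{C2}
Let $\Omega_t$ $(t\in\N)$ be closed subsets of a reflexive space, $\bx\in\Omega:=\bigcap_t\Omega_t$ and $\delta>0$. Suppose that $d(u_1,\Omega)\to0$ as $\sum_t\|u_{t+1}-u_t\|\to0$ with $u_t\in\Omega_t\cap B_\delta(\bx)$. Then, for every $x^*\in N_\Omega(\bx)$ and $\eps>0$, there are $n\in\N$ and $x_t\in\Omega_t\cap B_\eps(\bx)$ such that
\[
d\Big(x^*,\ \sum_{t=1}^nN_{\Omega_t}(x_t)\Big)<\eps .
\]
\end{corollary}

\begin{remark}
\begin{enumerate}
\item Corollary~\ref{C1} requires no decay of the Lipschitz constants of the individual terms and no uniform convergence of the series. It covers $\varphi+\sum_t|g_t|^p$ for every lower semicontinuous $\varphi$ and every locally Lipschitz map $(g_t)\colon X\to\ell_p$, $1\le p<\infty$. This includes $\ell_1$-penalties and least squares with infinitely many nonsmooth residuals.
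\item Joint lower semicontinuity cannot be omitted from Corollary~\ref{C1}. On $\R$, take $f_1(x):=x$ and $f_t(x):=2(-1)^tx$ for $t\ge2$. Then $f=i_{\{0\}}$, but every finite sum of derivatives that includes $f_1'$ is an odd integer.
\item Case (ii) of Theorem~\ref{T2} is essentially known; see \cite[Remark~3.6 and Corollary~3.7]{CHP}. We include it for use in finite dimensions. Earlier rules for infinite intersections were obtained through finite subcollections \cite{KruLop12} or in the weak$^*$ topology \cite{Per19}.
\end{enumerate}
\end{remark}

\section{Characterization of the admissible spaces and weights}\label{S5}

We now show that the assumptions on $X$ and $w$ are exact.

\begin{theorem}\label{T3}
For a Banach space $X$ and a weight $w$, the following are equivalent:
\begin{enumerate}
\item $0$ is decomposable at every $w$-chain minimum of every jointly lower semicontinuous sequence on $X$;
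\item whenever $f_t\ge0$ and $f_1+\dots+f_t$ is $w_t$-Lipschitz on $X$ for each $t$, every $x^*\in\partial f(\bx)$ is decomposable at $\bx$;
\item either $\dim X<\infty$, or $X$ is reflexive and $\liminf w_t<\infty$.
\end{enumerate}
\end{theorem}

Call $(\{f_t\},x^*)$ a \emph{bad pair} if the $f_t$ are nonnegative and Lipschitz, $f(0)=0$, $f\ge x^*$ on $X$, and
\begin{equation}\label{bad}
\inf\Big\{\Big\|x^*-\sum_{t=1}^nx_t^*\Big\|\ \Big|\ n\in\N,\ x_t\in X,\ x_t^*\in\partial f_t(x_t)\Big\}>0 .
\end{equation}
Then $x^*\in\partial f(0)$, and $x^*$ is not decomposable at $0$.

\begin{proposition}\label{B1}
Every nonreflexive Banach space carries a bad pair with $1$-Lipschitz partial sums.
\end{proposition}

\begin{proof}
By James's theorem \cite{Jam64}, there are $a_n$ and $a_k^*$ in the closed unit balls of $X$ and $X^*$ such that $\ang{a_k^*,a_n}=1/2$ for $k\le n$ and $\ang{a_k^*,a_n}=0$ for $k>n$. Let $a^*$ be a weak$^*$ cluster point of $(a_k^*)$. Put $F_0:=0$ and
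\[
F_t:=\tfrac12\max_{k\le t}(a_1^*-a_k^*),\qquad f_t:=F_t-F_{t-1}\ge0,\qquad x^*:=\tfrac12(a_1^*-a^*).
\]
Then $f=\sup_tF_t\ge x^*$. The functions $f_1,\dots,f_n$ are constant on lines parallel to $a_n$, so their subgradients vanish on $a_n$. Since $\ang{x^*,a_n}=1/4$, condition \eqref{bad} holds.
\end{proof}

In reflexive spaces the obstruction is an infinite descent. In the next construction, the subgradients of each term are neutralized by moving along a suitable coordinate. A point where almost all terms are small would require the indices of these coordinates to decrease forever.

\begin{proposition}\label{B2}
Every infinite-dimensional reflexive space carries a bad pair.
\end{proposition}

\begin{proof}
Take a normalized basic sequence in $X^*$. It is weakly null, and its coefficient functionals extend to a bounded sequence in $X^{**}=X$. After reindexing, we have a bounded biorthogonal system consisting of $(e_0,e_0^*)$ and $(e_{t,k},e_{t,k}^*)$, $t,k\in\N$. Put $\tau:=e_0^*$, $y_{t,k}:=2^te_{t,k}^*$ and $c_t:=7^{-t}$. Then $y_{t,k}(x)\to0$ as $k\to\infty$ for all $t$ and $x$. Define
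\[
\phi_{t,k}:=\max\Big\{\tau-3c_t-y_{t,k},\ \ \sup_{j\ge k}y_{t+1,j}-\tau+c_t\Big\},\qquad\phi_t:=\inf_k\phi_{t,k}.
\]
For fixed $t$, the $\phi_{t,k}$ are equi-Lipschitz and equal $c_t$ at $0$, so $\phi_t$ is Lipschitz. Letting $k\to\infty$ gives $\phi_t\le\max\{\tau-3c_t,c_t-\tau\}$. Thus $\phi_t\le0$ where $c_t\le\tau\le3c_t$. Consequently,
\[
f_t(x):=\begin{cases}\max\{\phi_t(x),0\}/c_t&\text{if }\tau(x)\ge c_t,\\0&\text{otherwise}\end{cases}
\]
is nonnegative and Lipschitz, and vanishes where $\tau\le3c_t$. We show that $(\{f_t\},\tau)$ is a bad pair.

Suppose that $\tau(x)>0$ and $f(x)<\infty$. For all large $t$, we have $\tau(x)\ge c_t$ and $f_t(x)<1/2$, so $\phi_{t,k_t}(x)<c_t/2$ for some $k_t$. Using this for $t+1$ and for $t$, we obtain
\[
y_{t+1,k_{t+1}}(x)>\tau(x)-\tfrac72c_{t+1}=\tau(x)-\tfrac12c_t>\sup_{j\ge k_t}y_{t+1,j}(x).
\]
Hence $k_{t+1}<k_t$ for all large $t$, which is impossible. Thus $f=i_{\{\tau\le0\}}\ge\tau$.

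For a sequence $\mathbf k=(k_t)$ of positive integers, put $v_{\mathbf k}:=e_0+\sum_t2^{-t}e_{t,k_t}$. These vectors are bounded in norm by a constant $V$. We have $\tau(v_{\mathbf k})=y_{t,k_t}(v_{\mathbf k})=1$ and $y_{t+1,j}(v_{\mathbf k})\le1$ for all $j$. So $\phi_{t,k_t}$ is nonincreasing in the direction $v_{\mathbf k}$.

Let $x_t^*\in\partial f_t(x_t)$ for $t\le n$, and let $\eta>0$. If $\tau(x_t)<3c_t$, then $x_t^*=0$. Otherwise, choose $s_t>0$ and then $k_t$ such that
\begin{gather*}
f_t(x_t+s_tv)\ge f_t(x_t)+s_t\ang{x_t^*,v}-\eta s_t\quad\text{for }\|v\|\le V,\\
\phi_{t,k_t}(x_t)\le\phi_t(x_t)+\eta s_tc_t .
\end{gather*}
Choose the remaining $k_t$ arbitrarily. In the second case $f_t(x_t+s_tv_{\mathbf k})\le f_t(x_t)+\eta s_t$. So $\ang{x_t^*,v_{\mathbf k}}\le2\eta$ for every $t\le n$, and therefore $V\|\tau-\sum_{t\le n}x_t^*\|\ge1-2n\eta$. Letting $\eta\downarrow0$ proves \eqref{bad}.
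\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
If $X$ is reflexive and $\liminf w_t<\infty$, then (i) and (ii) follow from Theorem~\ref{T1} and Corollary~\ref{C1}. If $\dim X<\infty$, they follow from Theorem~\ref{T2}(ii), since $0\in\partial f(\bx)$ at a chain minimum.

Suppose that (iii) fails. Then there is a bad pair whose $t$-th partial sum $F_t$ is $w_t$-Lipschitz. If $X$ is not reflexive, use Proposition~\ref{B1}. Otherwise $\dim X=\infty$ and $w_t\to\infty$, and we insert sufficiently many zero functions before each term of the sequence from Proposition~\ref{B2}. Thus (ii) fails.

Let $\bu$ be a chain of finite length with limit $z$. Summation by parts, as in \eqref{abel}, gives
\[
\sum_{t\le n}f_t(u_t)\ge F_n(u_n)-\len_w(\bu)\ge F_k(u_n)-\len_w(\bu)\qquad(k\le n).
\]
Letting $n\to\infty$ and then $k\to\infty$, we get
\[
\sum_tf_t(u_t)\ge f(z)-\len_w(\bu)\ge\ang{x^*,u_1}-(1+\|x^*\|)\len_w(\bu).
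\]
So $0$ is a $w$-chain minimum of $(f_1-x^*,f_2,f_3,\dots)$, and (i) fails by \eqref{bad}.
\end{proof}

The failure for Lipschitz terms cannot be repaired by passing to a larger subdifferential, such as Clarke's. The next construction replaces the descent of indices by a smooth variant of Kakutani's fixed-point-free map \cite{Kak43}.

\begin{theorem}\label{T4}
On a separable infinite-dimensional Hilbert space $X$, there are Lipschitz $C^\infty$ functions $f_t\colon X\to[0,1]$ and a unit functional $\tau$ such that $f(0)=0$, $f(x)=+\infty$ whenever $\tau(x)>0$, and
\begin{equation}\label{KKT}
\Big\|\tau-\sum_{t=1}^n\lambda_t\nabla f_t(x_t)\Big\|\ge\frac12\qquad\text{for all }n\in\N,\ x_t\in X,\ \lambda_t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $A$ be the right shift on $\ell_2$ and $e$ the first basis vector. The inverse stereographic projection
\[
\Gamma(q):=\frac{(1-\|q\|^2)e+2Aq}{1+\|q\|^2}
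\]
is a diffeomorphism of $\ell_2$ onto the unit sphere with $-e$ removed. It satisfies $\|\Gamma'\|\le2$, and $\Gamma(q)=Aq$ when $\|q\|=1$. Each $y$ outside the ray $\{-se\mid s\ge0\}$ can be written uniquely as $y=r\Gamma(q)$ with $r>0$.

Fix smooth functions $a,R,\chi\colon\R\to\R$ with the following properties:
\begin{itemize}
\item $0\le a'\le1$, $a(s)=s$ for $s\le0$, and $a(s)=1$ for $s\ge2$;
\item $0\le R'\le1$, $R(s)=1/4$ for $s\le2$, and $R(s)=s-3$ for $s\ge4$;
\item $\chi'\le0$, $\chi(s)=1$ for $s\le1$, and $\chi(s)=0$ for $s\ge2$.
\end{itemize}
For $0<\theta\le1/16$ and $(s,y,z)\in\R\times\ell_2\times\ell_2$ with $y=r\Gamma(q)$, put
\begin{gather*}
\psi_1:=|r-R(s)|,\qquad\psi_2:=\|z-q\|-s+a(s),\qquad\psi_3:=\sqrt{\|q\|^2+\theta^2}-a(s),\\
G_\theta(s,y,z):=1-\chi(\psi_1/\theta)\,\chi(\psi_2/\theta)\,\chi(\psi_3/\theta).
\end{gather*}
Put $G_\theta:=1$ when $y$ lies on the excluded ray. Where $G_\theta<1$, all $\psi_i$ are less than $2\theta$, so $r>1/8$ and $\|q\|<9/8$. Also, $\psi_1$ and $\psi_2$ are smooth where they are positive, because $a(s)\le s$. Thus $G_\theta$ is $C^\infty$ with bounded gradient. Moreover, $G_\theta(0,e/4,0)=0$.

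We claim that at each point there is a $v$ with $\|v\|\le1$ such that
\begin{equation}\label{dir}
\ang{\nabla G_\theta(s,y,z),(1,v,v')}\le0\quad\text{whenever }\|v'\|\le1 .
\end{equation}
If $G_\theta=1$, the gradient vanishes. Otherwise, let $d:=(z-q)/\|z-q\|$, with $d:=0$ if $z=q$, and set
\[
v:=R'(s)\Gamma(q)+ra'(s)\Gamma'(q)d .
\]
For $s\le2$ we have $R'(s)=0$ and $r<1/2$, while for $s\ge2$ we have $a'(s)=0$. Hence $\|v\|\le1$. In the direction $(1,v,v')$, the derivatives of $r$ and $q$ are $R'(s)$ and $a'(s)d$. So, where $\psi_i>0$, the derivative of $\psi_i$ is $0$ for $i=1$, is $\ang{d,v'}-1\le0$ for $i=2$, and is at most $a'(s)-a'(s)=0$ for $i=3$. This proves \eqref{dir}.

Let $X:=\R\oplus_2\ell_2(\ell_2)$, with points $x=(\tau,(2^{-t}y_t)_t)$. Put $\theta_t:=16^{-t}$, $c_1:=1$, $c_{t+1}:=\theta_tc_t/4$, and
\[
f_t(x):=G_{\theta_t}\big(\tau/c_t,\ y_t/c_t+e/4,\ y_{t+1}/c_t\big).
\]
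Then $f(0)=0$. Given $x_1,\dots,x_n$, let $v_t$ be the vector from \eqref{dir} corresponding to $f_t$ at $x_t$, and put $v_t:=0$ for $t>n$. The vector $(1,(2^{-t}v_t)_t)$ has norm less than $2$, and its inner product with each $\nabla f_t(x_t)$ is nonpositive. This gives \eqref{KKT}.

Finally, suppose that $\tau>0$ and $f(x)<\infty$. For all large $t$, we have $f_t(x)<1$ and $s_t:=\tau/c_t\ge4$. Write $y_t/c_t+e/4=r_t\omega_t$ with $\omega_t=\Gamma(q_t)$. The bound $\psi_1<2\theta_t$ gives $\|y_t-\tau\omega_t\|<4c_t$. For the index $t+1$, this reads $\|y_{t+1}/c_t-s_t\omega_{t+1}\|<\theta_t$. The bounds on $\psi_2$ and $\psi_3$ now yield
\[
\|s_t\omega_{t+1}-q_t\|<s_t-1+3\theta_t,\qquad\|q_t\|<1+2\theta_t .
\]
The first inequality implies $\ang{q_t,\omega_{t+1}}>1-3\theta_t$. Hence $\|q_t-\omega_{t+1}\|^2<10\theta_t+4\theta_t^2\le16\theta_t$, and
\[
\|\omega_t-A\omega_{t+1}\|=\|\Gamma(q_t)-\Gamma(\omega_{t+1})\|\le8\cdot4^{-t}.
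\]
Since $A$ is an isometry, for large $t$ we get $\|\omega_t-A^k\omega_{t+k}\|\le1/2$ for all $k$. But $A^k\omega_{t+k}\to0$ weakly as $k\to\infty$, while $\|\omega_t\|=1$. This is a contradiction.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Every finite subcollection in the above examples is Lipschitz, hence firmly uniformly lower semicontinuous. So in no infinite-dimensional Asplund space can the hypotheses of the Fr\'echet rules in \cite{HKL} be reduced to the weak conditions on finite subcollections from \cite[Remark~2.1]{HKL}. The obstruction differs from that in \cite{VanZhu98}, which comes from non-Lipschitz terms in a finite sum.
\item In Theorem~\ref{T4}, the origin minimizes $-\tau$ subject to the smooth constraints $f_t\le0$ $(t\in\N)$. By \eqref{KKT}, it does not satisfy the approximate Karush--Kuhn--Tucker conditions with residuals tending to zero in norm.
\end{enumerate}
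\end{remark}

\section{Conclusions}\label{S6}

In reflexive spaces, fuzzy calculus for jointly lower semicontinuous series does not require the finite subsums to reproduce the infimum of the sum. It is enough that the value of the whole series cannot be lowered appreciably along short chains. This covers series with equi-Lipschitz partial sums, and it yields absolutely convergent series of subgradients. Theorem~\ref{T3} identifies the spaces and the weights for which such rules hold.

Two questions are left open. We have treated only countable collections, whereas \cite{HKL} allows arbitrary index sets. We also do not know whether Corollary~\ref{C1} remains true when the partial sums merely share a modulus of continuity.

\end{document}
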